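# Parameterizing mixtures of totally positive families with positive moments

Claude

*Autonomous unpublished manuscript*

**Abstract** A mixture model can be approximated accurately by truncating an expansion in generalized moments, but the truncated model may take negative values. This paper bounds the cost of requiring a genuine probability model. We consider any totally positive family of densities that is $L^1$-continuous in a parameter ranging over a compact subset of the line. One-parameter exponential families are included. If a linear space of dimension $r$ approximates all mixtures within $\varepsilon>0$ in $L^1$, then a finite mixture of $3r$ fixed densities, weighted by generalized moments of the mixing distribution, approximates them within $12\varepsilon^{1/3}$. For every $a<1$, the error can be reduced to order $\varepsilon^a$, at the cost of a power of $\log r$ in the dimension and in the error. All constants are independent of the family. An example shows that the exponent $a=1$ cannot be reached in this class, even for $r=3$.

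**Keywords** Moments · Total positivity · Local mixture models · Non-negative rank · Kolmogorov width

## 1 Introduction

Mixtures are the standard description of a population with unobserved heterogeneity; see Lindsay (1995). This paper studies the non-parametric mixtures

$$f_{\rm Mix}(x;Q):=\int_\Theta f(x;\theta)\,{\rm d}Q(\theta),\qquad x\in\mathcal S,$$

where $Q$ is a probability measure on a compact set $\Theta\subset R$, and $f(\cdot\,;\theta)$ is a density with respect to a $\sigma$-finite measure $\mu$ on a Borel set $\mathcal S\subseteq R$. We assume throughout that $f$ is jointly measurable, that $\theta\mapsto f(\cdot\,;\theta)$ is continuous into $L^1(\mu)$, and that

$$\det\big(f(x_j;\theta_i)\big)_{i,j=1}^n\ge 0\quad\text{for all } n,\quad \theta_1<\dots<\theta_n,\quad x_1<\dots<x_n .$$

Such an $f$ is called a *totally positive family*. A one-parameter exponential family, written in terms of its sufficient statistic and restricted to a compact set of interior natural parameters, is of this kind; see Karlin (1968).

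**Example 1** Let $f(x;\theta)=\varphi(x-\theta)$, $\theta\in[-b,b]$, where $\varphi$ is the standard normal density. In terms of the Hermite polynomials $He_i$,

$$f_{\rm Mix}(x;Q)=\varphi(x)\sum_{i=0}^\infty\frac{He_i(x)}{i!}\int\theta^i\,{\rm d}Q(\theta).\tag{1}$$

The series converges very fast. However, a truncation of odd degree is negative on a half-line.

**Example 2** A reflected diffusion on $[0,1]$, with smooth drift and a smooth positive diffusion coefficient, starts at an unobserved point $\theta$ and is observed at a fixed later time. Its transition densities form a totally positive family (Karlin and McGregor 1959). In general they have no closed form.

Likelihood and Bayesian inference are easier once $Q$ is replaced by finitely many parameters. Marriott (2002, 2007) did this through local expansions such as (1). Huang and Marriott (2016) used the eigenfunctions of an integral operator, interpreted the coefficients as generalized moments of $Q$, and bounded the error by a tail sum of eigenvalues. Neither construction gives a probability model automatically, as Figures 3 and 5 of the latter paper show. One must impose an inequality at each sample point. The resulting boundary of the parameter space is a subject of study in itself; see Anaya-Izquierdo and Marriott (2007) and Maroufy and Marriott (2017).

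We ask whether negative values are needed for accuracy. The alternative is the following.

**Definition 1** A *positive parameterization of dimension* $N$ consists of densities $g_1,\dots,g_N$ and continuous functions $u_1,\dots,u_N\ge0$ on $\Theta$ with $\sum_ju_j\equiv1$. It approximates $f_{\rm Mix}(x;Q)$ by

$$f^+(x;Q):=\sum_{j=1}^Nm_j(Q)g_j(x),\qquad m_j(Q):=\int_\Theta u_j(\theta)\,{\rm d}Q(\theta).\tag{2}$$

We call the $m_j(Q)$ *positive moments*.

The $g_j$ do not depend on $Q$, and they need not belong to the family. We prove three results for totally positive families.

Firstly, if some $r$-dimensional linear space approximates the mixtures with $L^1$ error $\varepsilon>0$, then a positive parameterization of dimension $3r$ has error at most $12\varepsilon^{1/3}$ (Theorem 1).

Secondly, the exponent can be brought arbitrarily close to one. The price is a constant times a power of $1+\log r$, in both the dimension and the error (Theorem 2). Thus positivity does not change the exponent of a polynomial rate of approximation. The eigenvalues of Huang and Marriott also bound the $L^1$ error of a genuine finite mixture (Corollary 2).

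Lastly, the exponent one is impossible. No fixed dimension $N$ achieves, for all totally positive families, an error proportional to that of the best three-dimensional linear approximation (Theorem 3).

In matrix language, the question compares approximate rank with approximate non-negative rank. For general non-negative matrices the second is not bounded in terms of the first, since matrices of rank three can have arbitrarily large non-negative rank (Beasley and Laffey 2009). The closest earlier result concerns zero error. A matrix of rank $r$ with non-negative minors is a product of two non-negative matrices with inner dimension $r$; see Cryer (1976) and Goodearl and Lenagan (2012). That factorization gives no bound when the rank is only approximately $r$, and Theorem 1 is a stable version of it.

Optimal *signed* approximation of totally positive kernels in $L^1$ is classical (Micchelli and Pinkus 1977). Approximation by finite mixtures whose components *depend on* $Q$ is a different problem, treated for the normal family by Ma et al. (2024). We know of no earlier bound that relates positive and signed approximation throughout the class of totally positive families, or of exponential families.

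Section 2 defines the two approximation errors. Section 3 gives the construction and the main bounds, and Section 4 gives the lower bound. Section 5 returns to the examples, and Section 6 discusses estimation and open questions.

## 2 Parameterization in positive moments

Write $\|\cdot\|_1$ for the norm of $L^1(\mu)$, and put $f_\theta:=f(\cdot\,;\theta)$ and $f^+_\theta:=\sum_ju_j(\theta)g_j$.

**Definition 2** The *linear error* and the *positive error* of the family are

$$d_r:=\inf_{\mathcal V}\,\sup_{\theta\in\Theta}\,\inf_{v\in\mathcal V}\|f_\theta-v\|_1,\qquad d_N^+:=\inf\,\sup_{\theta\in\Theta}\|f_\theta-f_\theta^+\|_1 .$$

Here $\mathcal V$ ranges over the subspaces of $L^1(\mu)$ of dimension at most $r$. The last infimum is over the positive parameterizations of dimension $N$.

By convexity, neither quantity changes if the supremum is taken over all mixing distributions. The number $d_r$ is the Kolmogorov width of the model. It is a lower bound for the worst-case error of every expansion with $r$ terms, whatever basis is used. In particular $d_N\le d_N^+\le2$, and both sequences are non-increasing.

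The vector $(m_1(Q),\dots,m_N(Q))$ lies in the probability simplex, and every point of the simplex gives a density in (2). The simplex can therefore serve as the parameter space with no further constraints. The log-likelihood is concave on it.

## 3 Dimensionality reduction with positive moments

### 3.1 The moments induced by elimination

We work first with finite matrices, whose rows stand for parameter values and whose columns stand for cells of the sample space. A matrix is *totally non-negative* (TN) if all its minors are non-negative, and *strictly totally positive* (STP) if they are all positive. Let $\|K\|$ be the largest $\ell^1$ norm of a row of $K$. Let $K[I,X]$ be the submatrix with rows $I$ and columns $X$, each taken in increasing order.

**Definition 3** For a TN matrix $K$ and a level $\alpha>0$, let

$$V_K(I):=\sum_{X:\,|X|=|I|}\det K[I,X],\qquad \Phi_\alpha(K):=\log\max_I\frac{V_K(I)}{\alpha^{|I|}} .$$

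The maximum includes the empty set, with $V_K(\emptyset)=1$, so $\Phi_\alpha(K)\ge0$. We call $\Phi_\alpha(K)$ the *potential* of $K$.

Let $K$ be STP. The construction maintains a decomposition $K=K^++R+B$. The *active matrix* $B$ occupies a lower right block and is padded with zeros in this formula. Initially $B=K$ and $K^+=R=0$. There are three operations.

- *Release a row:* move the first row of $B$ to $R$.
- *Release a column:* move the first column of $B$ to $R$.
- *Pivot:* with $(s,y)$ the top left position of $B$, move the rank-one matrix $B(\cdot,y)B(s,\cdot)/B(s,y)$ from $B$ to $K^+$. Then delete row $s$ and column $y$ of $B$, which have become zero.

The active matrix stays STP. Each pivot therefore supplies one non-negative term $u_j(\theta)g_j(x)$, and each release adds to the error. Suitably scheduled, the releases are small and each pivot is paid for by a fall in the potential. Counting greedy steps through a determinant is an idea used for signed approximation by DeVore et al. (2013).

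Put $H(n):=1+\lceil\log_2(n+1)\rceil$ for real $n\ge0$.

**Proposition 1** *Let $K$ be TN with $\|K\|\le M$, let $0<\alpha<\beta\le M$, and put $n=\Phi_\alpha(K)/\log(\beta/\alpha)$. Then $K=K^++R$ with the following properties.*

1. *$K^+$ is a sum of at most $n$ non-negative matrices of rank one, $R$ is non-negative, and $\|R\|\le3\sqrt{M\beta}$.*
2. *$R$ is a finite sum of TN matrices $R_l$ such that*
$$\|R_l\|\le2\sqrt{M\beta},\qquad\sum_l\Phi_\beta(R_l)\le2H(n)\Phi_\alpha(K),$$
*and each row is non-zero in at most $H(n)$ of them.*

*Proof* See the Appendix.

Part 1 loses a square root in accuracy. Part 2 allows the construction to be repeated on the pieces of the remainder, and each repetition recovers about half of what is still missing from the exponent.

### 3.2 The accuracy of positive approximation

**Theorem 1** *For every totally positive family and all integers $N\ge r\ge1$,*

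$$d_N^+\le12\,d_r^{\,(N+1-r)/(2N+2)} .$$

*In particular, $d_{3r}^+\le12\,d_r^{1/3}$.*

*Proof* See the Appendix.

**Theorem 2** *Let $k\ge1$ be an integer, let $0<\delta<1-2^{-k}$, and put $a=1-2^{-k}-\delta$. There is a constant $C$, depending only on $k$ and $\delta$, with the following property.*

*Let $f$ be a totally positive family, let $\mathcal V\subset L^1(\mu)$ be a subspace of dimension at most $r$, where $r\ge1$, and let $D(\theta)$ be the distance from $f_\theta$ to $\mathcal V$. Put $\ell=(1+\log r)^{k-1}$. For each $\varepsilon>0$ there is a positive parameterization of dimension at most $Cr\ell$ such that*

$$\|f_\theta-f_\theta^+\|_1\le C\ell\,\varepsilon^a\max\{1,D(\theta)/\varepsilon\},\qquad\theta\in\Theta.\tag{3}$$

*In particular, $d^+_{\lfloor Cr\ell\rfloor}\le C\ell\,d_r^{\,a}$.*

*Proof* See the Appendix.

No smoothness is assumed beyond $L^1$-continuity, and the constants do not depend on the size of $\Theta$.

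**Corollary 1** *Let $f$ be a totally positive family and let $s>0$.*

1. *If $d_r=O(\exp\{-cr^s(\log r)^t\})$ for some $c>0$ and $t\in R$, then $d_N^+=O(\exp\{-c'N^s(\log N)^t\})$ for some $c'>0$.*
2. *If $d_r=O(r^{-s})$, then $d_N^+=O(N^{-s'})$ for every $s'<s$.*

*Proof* For part 1, use Theorem 1 with $r=\lfloor N/3\rfloor$. For part 2, choose $k$ and $\delta$ so that $sa>s'$, and use Theorem 2 with $r$ of order $N/(\log N)^{k-1}$. □

Next, let $\pi$ be a probability measure on $\Theta$, put $f_0(x):=f_{\rm Mix}(x;\pi)$, and suppose that $\iint f^2(x;\theta)/f_0(x)\,{\rm d}\mu\,{\rm d}\pi<\infty$. Let $\lambda_0\ge\lambda_1\ge\cdots$ be the eigenvalues of the integral operator with kernel

$$\int_\Theta\frac{f(x;\theta)f(y;\theta)}{\sqrt{f_0(x)f_0(y)}}\,{\rm d}\pi(\theta).$$

When $\pi$ is uniform on an interval, this is the operator of Huang and Marriott (2016), up to normalization.

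**Corollary 2** *Let $a$, $C$ and $\ell$ be as in Theorem 2, and suppose that $\sum_{i\ge r}\lambda_i>0$. There is a positive parameterization of dimension at most $Cr\ell$ such that, for every $Q$ with a density in $L^2(\pi)$,*

$$\|f_{\rm Mix}(\cdot\,;Q)-f^+(\cdot\,;Q)\|_1\le2C\ell\,\Big\|\frac{{\rm d}Q}{{\rm d}\pi}\Big\|_{L^2(\pi)}\Big(\sum_{i\ge r}\lambda_i\Big)^{a/2}.$$

*Proof* Put $\varepsilon^2=\sum_{i\ge r}\lambda_i$. Let $v_\theta$ be the sum of the first $r$ terms of the eigenfunction expansion of $f_\theta$, and let $\mathcal V$ be the space spanned by the corresponding basis functions. By the Cauchy–Schwarz inequality and the singular value decomposition,

$$\int D^2\,{\rm d}\pi\le\iint\frac{(f_\theta-v_\theta)^2}{f_0}\,{\rm d}\mu\,{\rm d}\pi=\varepsilon^2 .$$

Integrate (3) with respect to $Q$ and apply the Cauchy–Schwarz inequality again. □

## 4 The limit of positive approximation

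Theorem 1 shows that $d_3=0$ implies $d_3^+=0$. One might therefore expect $d_N^+\le Cd_3$ for some absolute $N$ and $C$. This fails by a power.

**Theorem 3** *Let $N\ge1$ and $p=2^N+1$. For arbitrarily small $\varepsilon>0$ there is a totally positive family, with $p$ parameter values and $p+1$ sample points, such that*

$$d_3\le\varepsilon\qquad\text{and}\qquad d_N^+\ge\frac{\varepsilon^{\,1-1/(2p)}}{20N^2p}.$$

*Proof* See the Appendix.

Hence there are no functions $F$ and $G$ such that $d^+_{F(r)}\le G(r)\,d_r$ for all totally positive families. With $d_r^{\,a}$ in place of $d_r$, such a bound holds for every $a\in(0,1)$ by Theorem 2. The dimension must tend to infinity as $a\to1$, already for $r=3$.

## 5 Examples

**Example 1** (continued) The orthogonality of the Hermite polynomials in (1) gives $d_r^2\le\sum_{i\ge r}b^{2i}/i!$. Theorem 1 with $r=\lfloor N/2\rfloor$ then gives

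$$d_N^+\le\exp\{-(1/16+o(1))N\log N\}.$$

The super-exponential convergence of the moment expansion is thus available within a finite mixture with known components.

**Example 2** (continued) Let $\pi$ be the stationary law and $t$ the time of observation. Then $\lambda_i=\exp(-2t\kappa_i)$, where the $\kappa_i$ are the eigenvalues of a regular Sturm–Liouville problem and grow like $i^2$. Corollary 2 with $k=1$ gives a positive parameterization of dimension $N$ with error $O(e^{-cN^2})$ for some $c>0$. The bound is uniform over mixing densities in a bounded subset of $L^2(\pi)$.

**Example 3** Let $f(x;\theta)$ be the gamma density with integer shape $m$, shifted by $\theta\in[0,1]$. The $m$th derivative of this density is a finite signed measure. Piecewise Taylor expansion in $\theta$ therefore gives $d_r=O(r^{-m})$. Theorem 1 alone would lose at least half of this exponent. Corollary 1 gives $d_N^+=O(N^{-s})$ for every $s<m$.

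## 6 Discussion and conclusion

For totally positive families, signed expansions have only a small advantage in $L^1$ over finite mixtures with known components. We close with two remarks.

*The links to estimation* Suppose that (2) has error at most $\eta$ for all $Q$. The laws of samples of size $n$ from $f_{\rm Mix}(\cdot\,;Q)$ and from $f^+(\cdot\,;Q)$ then differ by at most $n\eta/2$ in total variation. When $n\eta$ is small, risk bounds for bounded losses carry over from the finite mixture to the non-parametric model. This applies, for example, to maximum likelihood on the simplex and to Dirichlet priors. By Theorem 1, $O(\log n)$ components suffice whenever $d_r$ decays geometrically.

*Open questions* We do not know whether the logarithmic factors in Theorem 2 are necessary. The family in Theorem 3 is not an exponential family, so that theorem does not settle the exponent one within the smaller class. The functions $u_j$ are not claimed to form a Chebyshev system. Finally, the proofs use the order of the real line and do not cover multivariate random effects.

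## Appendix A

### 7.1 Totally non-negative matrices

We use four classical facts; see Pinkus (2010) or Fallat and Johnson (2011). The second and third are due to Whitney (1952).

- **(F1)** (Cauchy–Binet) $\det(LD)[I,X]=\sum_J\det L[I,J]\det D[J,X]$. In particular, products of TN matrices are TN.
- **(F2)** Every TN matrix is a limit of STP matrices.
- **(F3)** Let $A$ be TN, with positive first entries in rows $j$ and $j+1$ and zero first entries in all later rows. Subtract from row $j+1$ the multiple of row $j$ that annihilates its first entry. The result is TN.
- **(F4)** (Sylvester) Suppose that $\Delta=\det A[I_0,X_0]\ne0$. For $i\notin I_0$ and $x\notin X_0$, put $A'(i,x)=\det A[I_0\cup\{i\},X_0\cup\{x\}]/\Delta$. Then $\det A'[I,X]=\det A[I_0\cup I,X_0\cup X]/\Delta$.

For $c>0$, let $L_c$ be the lower triangular matrix with entries $c^{i-j}$, $i\ge j$. It is TN, being a product of non-negative bidiagonal matrices.

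**Lemma 1** *Let $A$ be TN with a positive first column. Form $A^{(s)}$ by subtracting from each row after row $s$ the multiple of row $s$ that annihilates its first entry, and then deleting row $s$ and the first column. Keep the original labels. Then*

1. $0\le\det A^{(s)}[I,X]\le\det A[I,X]$;
2. *$\det A^{(s')}[I,X]\le\det A^{(s)}[I,X]$ whenever $s\le s'<\min I$.*

*Proof* After rescaling the rows $a_i$, we may assume that the first column consists of ones. Let $D$ have rows $a_i$ for $i\le s$ and $a_i-a_{i-1}$ for $i>s$. Applying (F3) from the last row upwards shows that $D$ is TN.

We have $A=LD$, where $L$ is block diagonal, equal to the identity on the indices below $s$ and to $L_1$ on the others. If row $s$ of $D$ is replaced by zero, the rows $i\ne s$ of $LD$ become those of $A^{(s)}$. If rows $s,\dots,s'$ are replaced by zero, the rows $i>s'$ become those of $A^{(s')}$. Each replacement only removes non-negative terms from the sum in (F1). □

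**Lemma 2** *Let $A$ be STP, and let $B$ be an active matrix obtained from $A$ by the operations of Sect. 3.1. Then $B$ is STP.*

*Suppose that the last $n$ pivots were at $(s_1,y_1),\dots,(s_n,y_n)$, in this order. Let $I=\{i_1<\dots<i_n\}$ and $X=\{x_1<\dots<x_n\}$ be sets of rows and columns of $A$ with $i_l\le s_l$ and $x_l\le y_l$ for all $l$. Then, for all sets $I'$ and $X'$ of equally many rows and columns of $B$,*

$$\det A[I,X]\,\det B[I',X']\le\det A[I\cup I',X\cup X'].\tag{4}$$

*Proof* Fix non-empty $I'$ and $X'$, the empty case being trivial. For equally large sets $J$ and $Y$ that precede $I'$ and $X'$ respectively, put

$$\rho(J,Y)=\det A[J\cup I',Y\cup X']\big/\det A[J,Y].$$

The matrix $B$ is a submatrix of the Schur complement of $A$ with respect to the sets $J^*$ and $Y^*$ of all pivot rows and pivot columns. Hence $\det B[I',X']=\rho(J^*,Y^*)>0$.

The function $\rho$ does not increase under either of the following moves.

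*Adding a row $i$ to $J$ and a column $x$ to $Y$.* Apply (F4) with $(I_0,X_0)=(J,Y)$. The resulting matrix $A'$ is STP. Restrict it to the rows $\{i\}\cup I'$ and the columns $\{x\}\cup X'$. The old value of $\rho$ is $\det A'[I',X']$ and the new value is $\det A'^{(i)}[I',X']$, so part 1 of Lemma 1 applies.

*Replacing an element of $J$ or of $Y$ by a larger one.* Suppose that $i\in J$ is replaced by $i'>i$, where $i'\notin J$. Choose any $x\in Y$ and apply (F4) with $(I_0,X_0)=(J\setminus\{i\},Y\setminus\{x\})$. Restrict $A'$ to the rows $\{i,i'\}\cup I'$ and the columns $\{x\}\cup X'$. The two values of $\rho$ are $\det A'^{(i)}[I',X']$ and $\det A'^{(i')}[I',X']$, so part 2 of Lemma 1 applies. Columns are treated by transposition.

Starting from $(I,X)$, replace $i_l$ by $s_l$ and $x_l$ by $y_l$ for $l=n,n-1,\dots,1$. Then add the earlier pivots. This gives $\rho(J^*,Y^*)\le\rho(I,X)$, which is (4). □

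### 7.2 Proof of Proposition 1

Assume until Step 6 that $K$ is STP. Put $h=\log(\beta/\alpha)$ and $\eta=\beta+\sqrt{M\beta}$, so that $\eta\le2\sqrt{M\beta}$. A row or column has *departed* once it is no longer active. A matrix with no entries has potential zero.

*Step 1: the schedule.* We proceed in rounds. Let $B_0=K$, let $B_t$ be the active matrix after round $t$, and put $q_t=\Phi_\alpha(B_t)$. Round $t$ has three parts, in which $B$ denotes the current active matrix.

(a) Release the first row as long as its sum is at most $\eta$. If no row remains, let all remaining columns depart and stop.

(b) Otherwise, the first row $s$ has sum greater than $\eta$. Let $y$ be the first column at which the partial sums of this row reach $\beta$. Release the columns before $y$, and pivot at $(s,y)$.

(c) Look for a $t_0<t$ and a non-empty set $I$ of departed rows of $B_{t_0}$ such that

$$W:=\sum_X\det B_{t_0}[I,X]>\beta^{|I|}\exp\{q_{t_0}-\Phi_\alpha(B)\},\tag{5}$$

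where $X$ runs over the sets of $|I|$ departed columns of $B_{t_0}$. If they exist, pivot $|I|$ times, or until $B$ has no entries. Repeat (c) until no such $t_0$ and $I$ exist.

*Step 2: the number of pivots.* Let $B'$ be the active matrix just after (b). Apply (4) with $A=B_{t-1}$, $I=\{s\}$ and $X=\{x\}$, and sum over $x\le y$ and over $X'$. For every $I'$,

$$\beta\,V_{B'}(I')\le V_{B_{t-1}}(\{s\}\cup I')\le\alpha^{|I'|+1}e^{q_{t-1}}.$$

So the pivot in (b) lowers the potential by at least $h$.

Now suppose that (5) holds, and let $B'$ be the active matrix after the resulting pivots. Summing (4) over $X$ and $X'$ gives

$$W\,V_{B'}(I')\le V_{B_{t_0}}(I\cup I')\le\alpha^{|I|+|I'|}e^{q_{t_0}}.$$

If $B'$ has no entries, only $I'=\emptyset$ matters, and the inequality is then immediate. Together with (5), it gives $\Phi_\alpha(B')\le\Phi_\alpha(B)-|I|h$. In particular (5) cannot hold when $B$ has no entries, so (c) terminates.

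Potentials are non-negative, so the total number of pivots is at most $q_0/h=n$. Every round but the last contains a pivot, so the number $t^*$ of rounds is at most $n+1$. Also $q_0\ge q_1\ge\dots\ge q_{t^*}=0$.

For $t_0<t$, let $B_{t_0,t}$ be the submatrix of $B_{t_0}$ on the rows and columns that depart in rounds $t_0+1,\dots,t$. Then

$$\Phi_\beta(B_{t_0,t})\le q_{t_0}-q_t.\tag{6}$$

For $t<t^*$ this is the stopping condition of (c). For $t=t^*$ it follows from $\beta>\alpha$ and $q_{t^*}=0$.

*Step 3: the size of the remainder.* Fix a row $i$. If it is released, that release contributes at most $\eta$ to its sum in $R$.

Consider next a part (b) during which row $i$ is active, and put $c_t=B(i,y)/B(s,y)$. The minors of order two give $B(i,x)\le c_tB(s,x)$ for $x<y$. The columns released in this round therefore contribute at most $c_t\beta$ to row $i$ of $R$. The pivot that follows adds to row $i$ of $K^+$ the total

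$$c_t\sum_{x\ge y}B(s,x)\ge c_t(\eta-\beta)=c_t\sqrt{M\beta}.$$

Since $K^+\le K$ entrywise, $\sum_tc_t\le M/\sqrt{M\beta}$. All column releases together thus contribute at most $\sqrt{M\beta}$ to row $i$. This proves part 1.

*Step 4: cutting the remainder into blocks.* For each round $t$, take two *diagonal blocks* of $R$:

- the rows released in round $t$, with the columns departing in round $t$;
- the pivot rows of round $t$, with the columns released in round $t$.

Both are submatrices of $B_{t-1,t}$, because within a round all releases precede all pivots. The entries of $R$ that lie in both a pivot row and a pivot column vanish.

Next, halve the set of rounds recursively into intervals, until only single rounds remain. This takes at most $\lceil\log_2t^*\rceil\le H(n)-1$ levels. Whenever $(t_0,t_2]$ is split into $(t_0,t_1]$ and $(t_1,t_2]$, take two more blocks of $R$:

- the *upper block*, on the rows released in $(t_0,t_1]$ and the columns departing in $(t_1,t_2]$;
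- the *lower block*, on the rows departing in $(t_1,t_2]$ and the columns released in $(t_0,t_1]$.

An entry of $R$ is fixed as soon as its row or its column departs, and it is zero if that first departure is a pivot. Hence the blocks are disjoint and contain every non-zero entry of $R$. Let the $R_l$ be these blocks, padded with zeros.

A given row meets at most one diagonal block and at most one block at each level, so it meets at most $H(n)$ blocks. The entries of any one block come only from row releases or only from column releases. By Step 3, $\|R_l\|\le2\sqrt{M\beta}$.

*Step 5: the minors of a block.* Consider an upper block. During rounds $t_0+1,\dots,t_1$, follow the matrix $T$ defined on the currently active columns. Its rows are those released since round $t_0$ ended, with their values in $R$, followed by the rows of the current $B$.

Initially $T=B_{t_0}$, and all entries of $T$ remain positive. A row release leaves $T$ unchanged. A column release deletes its first column. A pivot in row $s$ replaces $T$ by $T^{(s)}$. By Lemma 1, every minor of $T$ stays between zero and the corresponding minor of $B_{t_0}$.

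The upper block is a submatrix of the final $T$. It is therefore TN, and its minors are bounded by those of $B_{t_0,t_2}$. By (6), its potential at level $\beta$ is at most $q_{t_0}-q_{t_2}$. The same holds for the lower block by transposition. Each diagonal block of round $t$ is TN and has potential at most $q_{t-1}-q_t$ at level $\beta$.

The intervals at one level are disjoint. So the potentials of the blocks at each level add up to at most $2q_0$, and so do those of the diagonal blocks. Padding with zeros affects neither total non-negativity nor the potential. This proves part 2.

*Step 6: general TN matrices.* By (F2) and a rescaling, $K$ is a limit of STP matrices of norm at most $M$. Along a subsequence, the number of pivots and the positions of the blocks are constant. All summands are bounded, so we may also assume that they converge. The potential is continuous, and the sets of TN matrices and of non-negative matrices of rank at most one are closed. The constant number of pivots is therefore at most $n$, and all the assertions pass to the limit. □

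### 7.3 Proofs of Theorems 1 and 2

Call a TN matrix $K$ an $(r,\varepsilon)$*-matrix* if $\|K\|\le1$ and $\|K-K_r\|\le\varepsilon$ for some real matrix $K_r$ of rank at most $r$.

**Lemma 3** *An $(r,\varepsilon)$-matrix satisfies $\Phi_{2\varepsilon}(K)\le r\log(1+1/\varepsilon)$.*

*Proof* The number $V_K(I)$ is the $\ell^1$ norm of the exterior product of the rows in $I$. The $\ell^1$ norm of an exterior product is at most the product of the $\ell^1$ norms of its factors.

Write each row as a row of $K_r$, of norm at most $1+\varepsilon$, plus an error of norm at most $\varepsilon$. Expand the product into $2^{|I|}$ terms. A term containing more than $r$ rows of $K_r$ vanishes. Every other term has norm at most $\varepsilon^{|I|}(1+1/\varepsilon)^r$. □

**Lemma 4** *Let $N\ge1$. Suppose that for every $(r,\varepsilon)$-matrix $K$ there is a sum $K^+$ of at most $N$ non-negative rank-one matrices with $K^+\le K$ and $\|K-K^+\|\le E$. Let $f$, $\mathcal V$ and $D$ be as in Theorem 2. Then for every $\tau>0$ there is a positive parameterization of dimension $N$ with*

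$$\|f_\theta-f_\theta^+\|_1\le2E\max\{1,D(\theta)/\varepsilon\}+\tau,\qquad\theta\in\Theta.$$

*Proof* Fix $\tau'>0$. By compactness, there are $\theta_1<\dots<\theta_p$ and a continuous partition of unity $\psi_1,\dots,\psi_p$ on $\Theta$ such that $\|f_\theta-f_{\theta_i}\|_1\le\tau'$ whenever $\psi_i(\theta)>0$.

Let $\bar f$ be the average of the $f_{\theta_i}$. Take a finite partition of the line into intervals $A_1<A_2<\cdots$, and omit those of $\bar f$-mass zero. Let $\bar f_x$ be $\bar f$ conditioned on $A_x$, and put $P(i,x)=\int_{A_x}f_{\theta_i}\,{\rm d}\mu$. By martingale convergence, applied to the ratios $f_{\theta_i}/\bar f$, the partition can be chosen so that

$$\Big\|f_{\theta_i}-\sum_xP(i,x)\bar f_x\Big\|_1\le\tau',\qquad i=1,\dots,p.$$

The matrix $P$ is TN, since its minors are integrals of minors of $f$. Put $w_i=\max\{1,D(\theta_i)/\varepsilon\}$ and $K(i,x)=P(i,x)/w_i$. Integrating the best approximations from $\mathcal V$ over the cells shows that $K$ is an $(r,\varepsilon)$-matrix.

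Write $w_iK^+(i,x)=\sum_{j=1}^Nu_{ij}G_j(x)$, where $u_{ij}\ge0$ and the $G_j$ are probability vectors. Then $0\le1-\sum_ju_{ij}\le w_iE$. Add this deficit to $u_{i1}$. The resulting row is within $2w_iE$ of row $i$ of $P$.

Finally, set $g_j=\sum_xG_j(x)\bar f_x$ and $u_j(\theta)=\sum_i\psi_i(\theta)u_{ij}$. If $\psi_i(\theta)>0$, then $D(\theta_i)\le D(\theta)+\tau'$. Hence

$$\|f_\theta-f^+_\theta\|_1\le2\tau'+2E\big(\max\{1,D(\theta)/\varepsilon\}+\tau'/\varepsilon\big),$$

and it suffices to take $\tau'$ small. □

*Proof of Theorem 1* We may assume that $d_r<1$. Take $\varepsilon\in(d_r,1)$, and put $\alpha=2\varepsilon$ and $\beta=4\varepsilon^{1-r/(N+1)}$. We claim that $d_N^+\le6\sqrt\beta$. This is trivial if $\beta>1$. Otherwise, Lemma 3 gives, for every $(r,\varepsilon)$-matrix $K$,

$$\Phi_\alpha(K)\le r\log(2/\varepsilon)<(N+1)\log2+r\log(1/\varepsilon)=(N+1)\log(\beta/\alpha).$$

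Proposition 1 with $M=1$ yields at most $N$ terms and a remainder of norm at most $3\sqrt\beta$. Lemma 4, applied to a space $\mathcal V$ with $D\le\varepsilon$, proves the claim. Let $\varepsilon$ decrease to $d_r$. □

*Proof of Theorem 2* If $\varepsilon^{1-\delta}>1/2$, then $\varepsilon^a>1/2$, and (3) is trivial for $C\ge4$. So assume that $\varepsilon^{1-\delta}\le1/2$. For $j=0,\dots,k$, put

$$\alpha_j=2\varepsilon^{1-j\delta/k},\qquad M_j=4\alpha_k^{1-2^{-j}}.$$

Then $\alpha_k\le1$, and for $j<k$,

$$\log(\alpha_{j+1}/\alpha_j)=h:=\frac\delta k\log\frac1\varepsilon,\qquad\alpha_{j+1}\le M_j,\qquad2\sqrt{M_j\alpha_{j+1}}\le M_{j+1}.$$

Define $n_0=2kr/\delta$ and $n_{j+1}=2H(n_j)n_j$.

Let $K$ be an $(r,\varepsilon)$-matrix, and let generation $0$ consist of $K$ alone. For $j=0,\dots,k-1$, apply Proposition 1 with $(M,\alpha,\beta)=(M_j,\alpha_j,\alpha_{j+1})$ to every matrix of generation $j$. The resulting matrices $R_l$ form generation $j+1$. We claim that generation $j$ has three properties:

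- each of its matrices has norm at most $M_j$;
- their potentials at level $\alpha_j$ add up to at most $hn_j$;
- each row is non-zero in at most $H(n_0)\cdots H(n_{j-1})$ of them.

For $j=0$ this follows from Lemma 3, because $1+1/\varepsilon\le\varepsilon^{-2}$ for $\varepsilon\le1/2$. The inductive step is part 2 of Proposition 1. Here we use that $H$ is non-decreasing and that a zero row of a matrix is zero in all its pieces.

By part 1 of Proposition 1, generation $j$ supplies at most $n_j$ rank-one terms. Let $K^+$ be the sum of the terms from generations $0,\dots,k-1$. Then $K^+\le K$, and $K-K^+$ is the sum of the remainders left by generation $k-1$. Therefore

$$\|K-K^+\|\le3\sqrt{M_{k-1}\alpha_k}\,\prod_{j<k-1}H(n_j)=6\alpha_k^{1-2^{-k}}\prod_{j<k-1}H(n_j)\le12\,\varepsilon^a\prod_{j<k-1}H(n_j).$$

By induction, $n_j=O(r(1+\log r)^j)$ and $H(n_j)=O(1+\log r)$ for $j<k$, with constants depending only on $k$ and $\delta$. Hence $K^+$ has $O(r\ell)$ terms and $\|K-K^+\|=O(\ell\varepsilon^a)$.

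Lemma 4 with $\tau=\varepsilon^a$ gives (3). For the last assertion, take $\varepsilon>d_r$, choose $\mathcal V$ with $D\le\varepsilon$, and let $\varepsilon$ decrease to $d_r$. □

### 7.4 Proof of Theorem 3

*The family.* Take $c\ge\max(p,4)$ and $w=c^{-2p}$. Let $G(i)=(c^i-1)(c^{i+1}-1)$ for integers $i\ge0$, and let $G(i)=0$ for $i<0$. For $\theta\in\{1,\dots,p\}$, define

$$f(0;\theta)=1/Z_\theta,\qquad f(x;\theta)=wG(\theta-x)/Z_\theta,\quad x=1,\dots,p,$$

where $Z_\theta$ is the normalizing constant. Since $G(\theta-x)\le c^{2p-1}$, we have $1\le Z_\theta\le2$.

A direct calculation gives

$$\sum_{i\ge0}G(i)z^i=\frac{(c-1)(c^2-1)\,z}{(1-z)(1-cz)(1-c^2z)}.$$

Let $J$ be the matrix with ones on the first subdiagonal and zeros elsewhere, and let $e_1$ be the first unit vector. The matrix $(Z_\theta f(x;\theta))$ then equals $L_1[\,e_1\mid A\,]$, where $A=w(c-1)(c^2-1)JL_cL_{c^2}$. The matrix $A$ is TN by (F1), and each minor of $[\,e_1\mid A\,]$ is zero, one, or a minor of $A$. So the family is totally positive.

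*The linear error.* Replace $G(i)$ by $(c^i-1)(c^{i+1}-1)$ for negative $i$ as well. This changes each value of $G$ by at most one. Every column of the matrix $(Z_\theta f(x;\theta))$ then lies in the span of $1$, $c^\theta$ and $c^{2\theta}$. Hence $d_3\le\varepsilon:=pw$.

*The positive error.* Suppose that a positive parameterization of dimension $N$ has error at most $wc/(20N^2)$. For $1\le x\le\theta\le p$, put

$$z_j(\theta,x)=\frac{Z_\theta u_j(\theta)g_j(x)}{w\,c^{2(\theta-x)+1}},\qquad z(\theta,x)=\sum_{j=1}^Nz_j(\theta,x).$$

Then $z(\theta,x)$ is within $1/(10N^2)$ of $(1-c^{x-\theta})(1-c^{x-\theta-1})$. It follows that

$$z(t,t)\le\frac1{10N^2}\quad\text{for all }t,\qquad\frac12\le z(\theta,x)\le2\quad\text{for }x<\theta.\tag{7}$$

We use a standard colouring argument; see Harner and Entringer (1972). Give each pair $x<\theta$ a colour $j$ for which $z_j(\theta,x)\ge1/(2N)$. Let $\mathcal C_t$ be the set of colours of the pairs whose larger element is $t$. Since $p>2^N$, there are $t<\theta$ with $\mathcal C_t=\mathcal C_\theta$. The colour $j$ of the pair $t<\theta$ is then also the colour of some pair $x<t$.

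Each $z_j$ is a function of its first argument times a function of its second. Hence

$$z_j(t,t)=\frac{z_j(t,x)\,z_j(\theta,t)}{z_j(\theta,x)}\ge\frac1{8N^2},$$

which contradicts (7). Therefore

$$d_N^+\ge\frac{wc}{20N^2}=\frac{(\varepsilon/p)^{1-1/(2p)}}{20N^2}\ge\frac{\varepsilon^{1-1/(2p)}}{20N^2p}.$$

Finally, $\varepsilon\to0$ as $c\to\infty$. □
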